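# PACKBET: JOINT EVIDENCE AND OPTIMAL FDR-CONTROLLED DISCOVERY FOR OVERLAPPING GRAPH CANDIDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GRAPHBET tests adaptively nominated destination sets in a temporal graph. It shows that each candidate's wealth is an e-process and that the accumulated union of e-BH selections controls the false discovery rate (FDR). We strengthen both conclusions under the same assumptions. The betting factors of all null candidates can be *multiplied*, once raised to exponents that sum to at most one at every destination. This gives PACKBET, a family of reports that contains the level-$\alpha$ accumulated union and has simultaneous FDR at most $\alpha+2\delta$, where $\delta$ enters the procedure only logarithmically. We then identify the largest fraction of $K$ bounded-lifetime candidates that any level-$\alpha$ procedure can discover with probability tending to one. PACKBET, run with finite-sample FDR at most $\alpha$, attains this fraction without knowing the alternative whenever the mean overlap is $o(K)$. Procedures required to be valid only for independent candidates cannot do better, and no procedure attains the fraction universally at overlap $cK$, for any $c>0$. In an example with 10% enriched candidates and log-optimal bets, asymptotic recall is at least .78 for PACKBET and zero for accumulated, running-maximum and mean-closed e-BH.

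## 1 INTRODUCTION

A temporal graph model can nominate many groups of destinations, each of which then receives only a few interactions. GRAPHBET (Anonymous, 2027) verifies such nominations by betting against pre-event opportunity probabilities. Its main results are the validity of each wealth process (its Theorem 2) and FDR control for the accumulated union of e-value Benjamini–Hochberg (e-BH) selections (its Theorem 5). Both allow adaptive births, random null labels and arbitrary dependence.

Suppose that 5,000 candidates each receive two interactions, with reference probability one half. About 4,200 score two hits, and about 300 score a hit and then a miss. A null candidate is at least as likely to show the second pattern as the first, so few of the 4,200 should be null. Yet no wealth exceeds four, and e-BH at level .1 reports nothing. That caution is warranted if two interactions decided all the bets at once. But the analyst can see, before each event, how many bets any one destination would win.

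PACKBET uses this information. It discounts each log betting factor by the observed overlap, which makes evidence additive across null candidates. The losses of some candidates then limit how many of the winners can be null.

We make four contributions.

- **Joint validity.** We extend graph-wide validity from one null slot to the product over all null slots (Theorem 2). The tool is a Hölder-type inequality whose exponents form a fractional packing of the candidate sets.
- **Larger reports.** We enlarge the accumulated union to a family of reports with simultaneous FDR at most $\alpha+2\delta$ (Theorem 4). Registration need not close, and the bet may be selected after the outcomes are seen. Some positive slack is necessary (Proposition 5).
- **Optimality.** We determine the optimal discovery rate, show that one procedure attains it, and prove that mean overlap $o(K)$ is the sharp condition for this (Theorem 6).
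- **Unlimited registration.** We attain the same rate with irrevocable discoveries and no slot budget (Corollary 7).

## 2 RELATED WORK

**Multiple testing with e-processes.** E-BH (Wang & Ramdas, 2022) extends to adaptive sampling and global stopping times (Xu et al., 2021; Wang et al., 2025). It has been improved by closure (Xu et al., 2025) and by donation (Xu et al., 2026). De Heide (2026) develops closure for evolving evidence with deterministic arrivals. Running maxima need a correction (Tavyrikov et al., 2026a), which for Simes' test in a common filtration is asymptotic to $\log\log K$ (Tavyrikov et al., 2026b). The latter paper also shows that this test needs no correction when supermartingales move one at a time. Closure principles represent all valid procedures but do not identify a most powerful one. Our converse covers every valid procedure, and Proposition 8 limits those that ignore overlap.

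**Products and simultaneous bounds.** Bounding false discoveries in all sets at once by intersection tests follows Goeman & Solari (2011). Martingale bounds appear in Katsevich & Ramdas (2020). Products of independent or sequential e-values are used by Vovk & Wang (2024), Fischer & Ramdas (2024) and Dubey & Huo (2026). These are the closest precedents for Corollary 3. Our factors differ in that one outcome determines many of them simultaneously. Finner (1992) and Janson (2004) obtain fractional Hölder exponents from an underlying independence structure. Lemma 1 uses sparsity of supports instead, and we know of no earlier statement of it.

**Optimal discovery.** Estimating the null contribution from unpromising observations goes back at least to Storey (2002). Genovese & Wasserman (2004) study its identifiability, and Chi (2008) constrains composite nulls by the empirical distribution. Sun & Cai (2007) and Nie & Wu (2023) describe two-group oracles. Our benchmark is a least favourable oracle of this kind for sequential directional nulls. Its dual is a shortfall-hedging problem in the sense of Föllmer & Leukert (2000).

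## 3 PROBLEM SETUP

**Streams and slots.** We use the GRAPHBET model. The fields $\mathcal F_{t-1}\subseteq\mathcal H_t\subseteq\mathcal F_t$ describe the information after event $t-1$, just before the destination $V_t$, and after it. Destinations form a countable set. The risk set $\mathcal R_t$ and a reference law on it are $\mathcal H_t$-measurable. Slot $j\in[K]$ is born at a stopping time $B_j$, when its set $A_j$ is frozen. Write

$$Y_{j,t}=\mathbf 1\{V_t\in A_j\cap\mathcal R_t\},\qquad q_{j,t}=\mathbb P(Y_{j,t}=1\mid\mathcal H_t),$$

and let $p_{j,t}$ be the reference mass of $A_j\cap\mathcal R_t$. The activity indicator $I_{j,t}$ is $\mathcal H_t$-measurable. It vanishes unless $t>B_j$ and $p_{j,t}\in[\varepsilon,1-\varepsilon]$. The null label $N_j\in\{0,1\}$ is $\mathcal F_{B_j}$-measurable and satisfies

$$q_{j,t}\le p_{j,t}\quad\text{almost surely on }\{N_jI_{j,t}=1\}.\tag{1}$$

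Unborn slots are never reported, and we set $N_j=0$ if $B_j=\infty$. A *stream* is any law with these properties. A procedure may use the observed past and its own randomness, but not $q$ or $N$.

**Bets and the accumulated union.** A *bet* is an array of $\mathcal H_t$-measurable fractions $\eta_{j,t}\in[0,1)$. Its factor is

$$L_{j,t}=1+\eta_{j,t}(Y_{j,t}/p_{j,t}-1)$$

on active updates and one otherwise. Fix any *base bet*, with wealth $E_j(t)=\prod_{s\le t}L_{j,s}$. For $\alpha\in(0,1)$, the e-BH set $\mathcal D(t)$ is the largest set $D$ with $E_j(t)\ge K/(\alpha|D|)$ for all $j\in D$. For a stopping time $\sigma\ge0$, put

$$\mathcal U(t)=\bigcup_{\sigma<s\le t}\mathcal D(s).$$

GRAPHBET stops births at $\sigma$. We let them continue.

**Reports.** A *report* is a rational vector $r\in[0,1]^K$, supported on born slots, with integer size $|r|=\sum_jr_j$. Sets are identified with their indicators. Define

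$$\mathsf V(r)=\sum_jN_jr_j,\qquad \mathrm{FDP}(r)=\frac{\mathsf V(r)}{|r|\vee1}.$$

Fractional entries break ties. To obtain a set, place half-open intervals of lengths $r_j$ end to end and select those meeting $U+\mathbb Z$, for a fresh uniform $U$ (Madow, 1949). Exactly $|r|$ slots are selected, slot $j$ with probability $r_j$. The conditional expected false discovery proportion is therefore $\mathrm{FDP}(r)$.

**Subset streams.** Our lower bounds use one special case. Destinations are the subsets of $[K]$, all slots are born at time zero in one context, and $A_j=\{v:j\in v\}$. An event with risk set $\{\varnothing,J\}$ updates only the slots in $J$, which hit or miss together. It is a *solo update* if $|J|=1$.

## 4 THE PACKBET METHOD

### 4.1 METHOD OVERVIEW

PACKBET runs a library of auxiliary bets alongside the base bet. It discounts their log factors by overlap and converts the resulting scores into a bound on false discoveries. At the reporting time, the analyst may choose the accumulated union or any report that this bound certifies.

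### 4.2 OVERLAP-DISCOUNTED EVIDENCE

A *packing* is an array of $\mathcal H_t$-measurable weights $w_{j,t}\ge0$, zero on inactive slots, with

$$\sum_{j:\,v\in A_j}w_{j,t}\le1\qquad\text{for every }v\in\mathcal R_t.\tag{2}$$

The *overlap* of an active slot is

$$d_{j,t}=\max_{v\in A_j\cap\mathcal R_t}\#\{i:I_{i,t}=1,\ v\in A_i\},$$

and $d_{j,t}=0$ for an inactive slot. The weights $1/d_{j,t}$ on active slots form a packing: if $n$ active sets contain $v$, each has overlap at least $n$.

Fix $\delta\in(0,1)$ and a countable library of bets $b$, with weights $\pi_b>0$ summing to at most one. Define

$$\ell_j^b(t)=\sum_{s\le t:\,I_{j,s}=1}\frac{\log L^b_{j,s}}{d_{j,s}},\qquad
\overline{\mathsf V}_t(r)=\inf_{b,\ \lambda>0}\frac1\lambda\Big\{\log\frac1{\delta\pi_b}+\sum_j\big(\lambda r_j-\ell_j^b(t)\big)_+\Big\}.\tag{3}$$

Unborn slots contribute nothing to (3). The charge $\log(1/\pi_b)$ for selecting a bet is paid once for the whole graph.

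### 4.3 REPORTING DISCOVERIES

Combining two valid reporting rules ordinarily adds their levels. An observable correction avoids this. On active updates let

$$a_{j,s}=\mathbf 1\{j\notin\mathcal U(s-1)\}\,E_j(s-1)\,\eta_{j,s}/p_{j,s},$$

where $\eta$ is the base bet, and let $a_{j,s}=0$ otherwise. Put

$$Q(t)=\frac1{K^2}\sum_{s\le t}\sum_jd_{j,s}\,a_{j,s}^2\,p_{j,s},\qquad
u(t)=\inf_{i=1,2,\dots}\Big\{\frac{iQ(t)}2+\frac1i\log\frac{i(i+1)}\delta\Big\}.\tag{4}$$

The reportable family is

$$\mathcal C(t)=\{\mathcal U(s):s\le t\}\ \cup\ \big\{r:\overline{\mathsf V}_t(r)\le\alpha(1-u(t))|r|\big\}.\tag{5}$$

At a stopping time $\tau$, PACKBET returns a largest member of $\mathcal C(\tau)$, with ties resolved by a fixed enumeration. It never makes fewer discoveries than $\mathcal U(\tau)$. If earlier alerts must be kept, one may instead take a largest member containing $\mathcal U(\tau)$.

### 4.4 A UNIVERSAL LIBRARY

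Validity holds for every library. For optimality, suppose that each slot has at most $H$ active updates. Each update may carry an $\mathcal H_t$-measurable feature $z$ in a compact metric space, such as a vector of bounded model scores. The *record* $x_j$ is the slot's list of triples $(z_k,p_k,y_k)$. Records form a compact metric space $\mathcal X$, the disjoint union over lengths $0,\dots,H$.

The *$k$th prefix* of a record consists of its first $k-1$ triples and $(z_k,p_k)$. A *stake* $\theta=(\theta_1,\dots,\theta_H)$ is a list of nonnegative continuous functions, with $\theta_k$ evaluated at the $k$th prefix. Its gain is

$$G^\theta(x)=\sum_{k\le\mathrm{len}(x)}\theta_k\cdot(y_k-p_k).$$

Let $\Theta$ be the cone of stakes, with the supremum norm. Fix a countable dense subset $\Theta_0$ and positive weights $\pi_\theta$ summing to one.

The *universal library* has one bet for each $\theta\in\Theta_0$ and integer $i\ge1$, with weight $\pi_\theta/(i(i+1))$. Writing $\lambda=i/K$, its fraction at a slot's $k$th update is

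$$\eta_{j,t}=\lambda\,d_{j,t}\,p_{j,t}\,\theta_k\,\mathbf 1\{\lambda d_{j,t}\|\theta\|\le1/2\}.\tag{6}$$

## 5 THEORY

**Lemma 1 (Packing inequality).** *Let $W_1,\dots,W_n\ge1$ be integrable random variables. If constants $w_j\ge0$ satisfy $\sum_jw_j\mathbf 1\{W_j>1\}\le1$ almost surely, then*

$$\mathbb E\prod_jW_j^{w_j}\le\prod_j(\mathbb EW_j)^{w_j}.$$

**Theorem 2 (Joint graph-wide validity).** *For every stream, bet and packing,*

$$M(t)=\prod_{s\le t}\prod_{j}L_{j,s}^{\,N_jw_{j,s}}$$

*is a nonnegative supermartingale with $M(0)=1$.*

Placing all weight on slot $j$ gives $M=1+N_j(E_j-1)$, which recovers Theorem 2 of GRAPHBET. To see the gain, take 100 active candidates such that every pair shares one destination belonging to no other candidate. Hölder's inequality permits the common exponent $1/100$, whereas Theorem 2 permits $1/2$.

Condition (2) cannot be relaxed in general. Suppose that slots of total weight $w>1$ hit or miss together, with $q=p$ and a common positive bet. Their joint factor $L^w$ then has mean greater than one, by strict convexity.

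**Corollary 3 (Simultaneous false discovery bound).** *With probability at least $1-\delta$, $\mathsf V(r)\le\overline{\mathsf V}_t(r)$ for all times $t$ and all reports $r$ at time $t$.*

Appendix A proves these three statements.

**Theorem 4 (FDR for enlarged accumulated discoveries).** *For every stream, base bet, library and almost surely finite stopping time $\tau$,*

$$\mathbb E\Big[\sup_{r\in\mathcal C(\tau)}\mathrm{FDP}(r)\Big]\le\alpha+2\delta.$$

*The supremum over the sets $\mathcal U(s)$, $s\le\tau$, alone has expectation at most $\alpha$.*

The second assertion contains Theorem 5 of GRAPHBET and follows from its first-entry argument. The new point is that one martingale pays for both parts of (5); see Appendix B. Running PACKBET at level $\alpha-2\delta$ gives FDR at most $\alpha$. The next result shows that this adjustment cannot be avoided.

**Proposition 5 (Positive slack is necessary).** *Take $\sigma=0$ and $2^H<1/\alpha$. Suppose that a procedure observes the base bets as they are placed, and reports something whenever the level-$\alpha$ set $\mathcal U(t)$ is nonempty. Suppose also that its FDR is at most $\alpha$ for all streams, base bets and bounded stopping times. After $H$ solo updates per slot at reference probability $1/2$, it almost surely reports nothing, whatever the outcomes.*

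We now define the benchmark for power. A law on $\mathcal X$ is *null* if, for every $k$, the conditional probability of $y_k=1$ is at most $p_k$, given that update $k$ occurs and given its prefix.

For a law $F$ on $\mathcal X$, write $Ff=\int f\,dF$. Let $\mathcal G(F)$ consist of the measurable $g:\mathcal X\to[0,1]$ for which $g\,dF$ is a nonnegative multiple of a null law. These are the possible conditional probabilities that a record came from a null slot. For measurable $\varphi:\mathcal X\to[0,1]$ and $a>0$, set

$$v_F(\varphi)=\sup_{g\in\mathcal G(F)}F(\varphi g),\qquad
\rho^\star(F,a)=\sup\{F\varphi:v_F(\varphi)\le aF\varphi\}.\tag{7}$$

The function $\rho^\star(F,\cdot)$ is continuous except possibly at the single level

$$\alpha_c(F)=\inf\{v_F(\varphi)/F\varphi:F\varphi>0\},$$

below which it vanishes (Lemma 10). The *mean overlap* at the reporting time is $\bar d=K^{-1}\sum_j\sum_{t\le\tau}d_{j,t}$.

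**Theorem 6 (Optimal discovery rate).** *Fix $\alpha\in(0,1)$, and write $R$ for the set of discoveries. In (a) and (b), let $F$ be any law on $\mathcal X$ with $\alpha_c(F)\ne\alpha$.*

*(a) Attainment. Consider streams indexed by $K$, with all slots born by the reporting time. Assume that the empirical law of the records converges weakly to $F$ in probability. Assume also that $\bar d\le d_K$ for constants $1\le d_K=o(K)$. Choose $\delta_K\in(0,\alpha/2)$ with $\delta_K\to0$ and $d_K\log(1/\delta_K)=o(K)$. Run PACKBET at level $\alpha-2\delta_K$, with the universal library and any base bet. Its FDR is at most $\alpha$ for every $K$, and*

$$\mathbb P(|R|\ge\rho K)\to1\qquad\text{for every }\rho<\rho^\star(F,\alpha).$$

*(b) Converse. For every $\rho>\rho^\star(F,\alpha)$ there is $\gamma_0<1$ with the following property, for every $K$. If a procedure has FDR at most $\alpha$ on all streams with solo updates and independent records, then $\mathbb P(|R|\ge\rho K)\le\gamma_0$ on such a stream with records i.i.d. from $F$.*

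*(c) Sharpness in overlap. Let $H=2$ and $c>0$. If the condition $d_K=o(K)$ is replaced by $d_K=cK$, no sequence of procedures with FDR at most $\alpha$ achieves the conclusion of (a) for all the admitted laws and streams.*

The procedure in (a) does not depend on $F$, while its competitors in (b) may. One admissible choice is $\delta_K=(\alpha/4)\exp(-\sqrt{K/d_K})$. Appendix C proves (a) and (b), and Appendix D proves (c).

For unlimited registration, divide an infinite sequence of slots into consecutive blocks $J_m$ of size $m$. Let $\tau_m$ be an almost surely finite stopping time by which all slots of $J_m$ are born. At $\tau_m$, compute (3) for that block alone, with $\delta_m=\delta/(2m(m+1))$ in place of $\delta$. Take a largest report satisfying

$$\overline{\mathsf V}_{\tau_m}(r)+e_m\le\alpha|r|,\qquad e_m=\sqrt{m\log(1/\delta_m)/2},\tag{8}$$

or $r=0$ if there is none. Release each slot permanently with probability $r_j$, using independent coins.

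**Corollary 7 (Irrevocable discovery without a slot budget).** *With probability at least $1-\delta$, the released set has false discovery proportion at most $\alpha$ at all times. Suppose further that the blocks use universal libraries and satisfy the stream assumptions of Theorem 6(a), with $d_m\log m=o(m)$. Then, for every $\rho<\rho^\star(F,\alpha)$, the probability that at least $\rho n$ of the first $n$ slots are eventually released tends to one.*

Finally, a procedure must use information beyond the individual records to obtain these results.

**Proposition 8 (Limit of overlap-blind rules).** *Suppose that a rule depends only on the $K$ records and an independent seed, and has FDR at most $\alpha$ on every stream. Take any featureless records of length $H$ with all reference probabilities $1/2$. On this input, the rule makes a discovery with probability at most $2^H\alpha$.*

When each bet depends only on its slot's own past, this covers every rule based on final wealths or running maxima that is valid on all streams, including randomized rules.

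## 6 ANALYTIC EXPERIMENTS

The following comparisons are calculations; we ran no simulations. Both use $\alpha=.1$, solo updates and reference probability $1/2$. Slots receive independent types, and outcomes are independent given the types. Null slots hit with probability $1/2$.

### 6.1 SPARSE ENRICHMENT WITH LOG-OPTIMAL BETS

Let $H=7$, and let 10% of slots hit with probability $.97$. The all-hit record has mass

$$.9\cdot2^{-7}+.1\cdot.97^7>.0878.$$

Any null subprobability measure gives it mass at most $2^{-7}<.0079$. Hence $\alpha_c<.1$ and $\rho^\star>.0878$.

The base bet that is log-optimal for the enriched slots has factors $1.94$ and $.06$. Mean final wealth is

$$.9+.1\cdot1.8836^7<9.32.$$

Closed e-BH with arithmetic means needs average wealth at least $10$ to reject anything. It is therefore empty with probability tending to one.

Wealth is a submartingale under either type. Doob's inequality gives $h\,F(\max E\ge h)<9.32$ for all $h$. E-BH on running maxima needs the empirical version of this quantity to reach $10$ at one of finitely many values of $h$. It too is empty with probability tending to one, and it contains the accumulated union.

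By Theorem 6(a) and Corollary 3, PACKBET has asymptotic expected recall at least $.9\cdot.0878/.1>.78$.

### 6.2 DENSE ENRICHMENT WITH ARBITRARY BETS

Let $H=2$, and let 80% of slots hit with probability $.99$. Then $F(11)=.83408$ and $F(10)=.05792$. Null mass on $11$ cannot exceed null mass on $10$. Thus $\alpha_c<.07$ and $\rho^\star\ge.834$.

Every wealth is below four, so the three comparators are empty for *every* base bet. By Proposition 8, any overlap-blind valid rule is empty with probability at least $.6$.

The gain also appears at finite size. Take $K=5000$, with 4,170 records equal to $11$ and 290 equal to $10$. Use $\delta=.01$ and a single bet, with $\eta=.15$ after a first hit and zero otherwise. At $\lambda=\log1.15$, (3) bounds the false discoveries among the 4,170 by

$$\frac{\log100-290\log.85}{\log1.15}<371.$$

## 7 DISCUSSION

The validity results assume nothing beyond the GRAPHBET model. In particular, they still rely on a correct reference bound in (1). The optimality result also assumes bounded lifetimes and a limiting record law.

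Optimality here concerns the number of discoveries made with probability tending to one. Expected counts can be increased by occasional very large reports, as Nie & Wu (2023) explain. We prove optimality for a largest member of (5), which need not contain $\mathcal U(\tau)$. A largest member that contains it is equally valid but may be smaller.

The universal library is not designed for computational efficiency, and $u(t)$ can be large when base wealths are comparable to $K$. In practice one would use a finite library. Corollary 3 can also be applied alone, without $u(t)$.

## 8 CONCLUSION

Overlapping graph candidates admit jointly valid multiplicative evidence, with exponents known before each event. This evidence enlarges accumulated e-BH at an arbitrarily small cost in level. Under sublinear mean overlap, it attains the best discovery rate available even for independent candidates.

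## A PROOFS FOR JOINT EVIDENCE

### A.1 Proof of Lemma 1

Fix an integer $D\ge1$ and put $m_j=\lfloor Dw_j\rfloor$. Form a list with $m_j$ copies of each $W_j$ and $D$ copies of the constant one. Almost surely, at most $D$ entries exceed one.

Sort the list pointwise as $W_{(1)}\ge W_{(2)}\ge\cdots$, so that $W_{(i)}=1$ for $i>D$. Hölder's inequality for $D$ factors gives

$$\mathbb E\prod_jW_j^{m_j/D}=\mathbb E\prod_{i\le D}W_{(i)}^{1/D}\le\prod_{i}(\mathbb EW_{(i)})^{1/D}.$$

The sum of the first $k$ sorted entries is at least the sum of any $k$ fixed entries, with equality for the whole list. Taking expectations shows that $(\mathbb EW_{(i)})_i$ majorizes the vector of means of the unsorted list.

Karamata's inequality says that $\sum_if(x_i)\le\sum_if(y_i)$ when $x$ majorizes $y$ and $f$ is concave. With $f=\log$,

$$\prod_i\mathbb EW_{(i)}\le\prod_j(\mathbb EW_j)^{m_j}.$$

Combine the two displays, let $D\to\infty$, and apply Fatou's lemma. □

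### A.2 Proof of Theorem 2

Since $w_{j,t}=0$ unless $B_j<t$, the product $N_jw_{j,t}$ is $\mathcal H_t$-measurable. Condition on $\mathcal H_t$ and suppress $t$. For an active null slot, write

$$L_j=(1-\eta_j)W_j,\qquad W_j=1+\frac{\eta_j}{(1-\eta_j)p_j}Y_j\ge1.$$

If $W_j>1$, then $V_t\in A_j\cap\mathcal R_t$. By (2), Lemma 1 applies under the conditional law of $V_t$. Multiplying its conclusion by $\prod_j(1-\eta_j)^{w_j}$, with all products over active null slots, gives

$$\mathbb E\Big[\prod_jL_j^{w_j}\Bigm|\mathcal H_t\Big]\le\prod_j\{1+\eta_j(q_j/p_j-1)\}^{w_j}\le1.$$

The last step uses (1). The tower property now gives $\mathbb E[M(t)\mid\mathcal F_{t-1}]\le M(t-1)$. □

### A.3 Proof of Corollary 3

Ville's inequality states that a nonnegative supermartingale started at one ever reaches $1/x$ with probability at most $x$. Apply it to $\exp\{\sum_jN_j\ell_j^b(t)\}$, using Theorem 2, and take a union bound over $b$. With probability at least $1-\delta$,

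$$\sum_jN_j\ell_j^b(t)\le\log\frac1{\delta\pi_b}\qquad\text{for all }b,t.$$

On this event, for every $r$ and $\lambda>0$,

$$\lambda\mathsf V(r)=\sum_jN_j\ell_j^b(t)+\sum_jN_j\big(\lambda r_j-\ell_j^b(t)\big)\le\log\frac1{\delta\pi_b}+\sum_j\big(\lambda r_j-\ell_j^b(t)\big)_+.\qquad\square$$

## B PROOF OF FALSE DISCOVERY CONTROL

*Proof of Theorem 4.* Let $\zeta_j$ be the first time at which $j$ belongs to $\mathcal U$. Define

$$Z_s=\frac1K\sum_jN_ja_{j,s}Y_{j,s},\qquad X(t)=1+\sum_{s\le t}\big(Z_s-\mathbb E[Z_s\mid\mathcal H_s]\big).$$

Each $Z_s$ is bounded, because $E_j(s-1)\le\varepsilon^{-(s-1)}$. Hence $X$ is a martingale. The definition of $a$ gives

$$E_j(t\wedge\zeta_j)-1=\sum_{s\le t}a_{j,s}(Y_{j,s}-p_{j,s}).$$

Together with (1), this yields

$$X(t)\ge1+\frac1K\sum_jN_j\{E_j(t\wedge\zeta_j)-1\}\ge\frac1K\sum_jN_jE_j(t\wedge\zeta_j)\ge0.\tag{B.1}$$

Optional stopping therefore gives $\mathbb EX(\tau)\le1$.

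*Accumulated sets.* If $j\in\mathcal U(s)$, then $\mathcal D(\zeta_j)\subseteq\mathcal U(s)$, so $E_j(\zeta_j)\ge K/(\alpha|\mathcal U(s)|)$. For every $s\le\tau$, (B.1) implies

$$\mathrm{FDP}(\mathcal U(s))\le\frac\alpha K\sum_{j:\,\zeta_j\le\tau}N_jE_j(\zeta_j)\le\alpha X(\tau).\tag{B.2}$$

This proves the second assertion.

*A lower bound on $X$.* By (2), $\sum_jY_{j,s}/d_{j,s}\le1$, where the sum is over active slots. Cauchy–Schwarz then gives

$$Z_s^2\le K^{-2}\sum_jN_jd_{j,s}a_{j,s}^2Y_{j,s}.$$

By (1), $\mathbb E[Z_s^2\mid\mathcal H_s]\le Q(s)-Q(s-1)$. As in Maurer (2003), use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, followed by $1+y\le e^y$:

$$\mathbb E[e^{-iZ_s}\mid\mathcal H_s]\le\exp\Big\{-i\,\mathbb E[Z_s\mid\mathcal H_s]+\frac{i^2}2\big(Q(s)-Q(s-1)\big)\Big\}.$$

Thus $\exp\{i(1-X(t))-i^2Q(t)/2\}$ is a supermartingale started at one. Apply Ville's inequality at level $\delta/(i(i+1))$ and sum over $i$. With probability at least $1-\delta$, we have $X(t)\ge1-u(t)$ for all $t$.

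*Certified reports.* Intersect this event with that of Corollary 3. On the intersection, every nonzero report in the second part of (5) satisfies

$$\mathrm{FDP}(r)\le\alpha(1-u(\tau))\le\alpha X(\tau).$$

With (B.2), the supremum over $\mathcal C(\tau)$ is at most $\alpha X(\tau)$ outside an event of probability at most $2\delta$. It is always at most one. Taking expectations completes the proof. □

## C PROOFS FOR THE OPTIMAL DISCOVERY RATE

Throughout, write $v=v_F$ and $\rho^\star(a)=\rho^\star(F,a)$.

### C.1 Duality and continuity

**Lemma 9.** *For every measurable $\varphi:\mathcal X\to[0,1]$,*

$$v(\varphi)=\inf_{\theta\in\Theta_0}F(\varphi-G^\theta)_+.$$

*Proof.* Let $\mathcal B=\{g\in L^\infty(F):0\le g\le1\}$. For $g\in\mathcal B$, define finite signed measures on the compact prefix spaces by

$$\nu_k(A)=F\big[g\,\mathbf 1\{\mathrm{len}\ge k,\ k\text{th prefix}\in A\}\,(y_k-p_k)\big].$$

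By definition, $g\in\mathcal G(F)$ exactly when every $\nu_k$ is nonpositive. A finite signed Borel measure on a compact metric space is nonpositive exactly when it integrates every nonnegative continuous function to at most zero. Also, $F(gG^\theta)=\sum_k\int\theta_k\,d\nu_k$. Since $\Theta$ is a cone,

$$\inf_{\theta\in\Theta}F\{g(\varphi-G^\theta)\}=\begin{cases}F(g\varphi),&g\in\mathcal G(F),\\-\infty,&\text{otherwise.}\end{cases}$$

Sion's (1958) theorem permits interchanging the supremum and infimum of a separately continuous, separately affine function on two convex sets, one of which is compact. The set $\mathcal B$ is convex and weak-* compact, and $F\{g(\varphi-G^\theta)\}$ has these properties. Therefore

$$v(\varphi)=\inf_{\theta\in\Theta}\sup_{g\in\mathcal B}F\{g(\varphi-G^\theta)\}=\inf_{\theta\in\Theta}F(\varphi-G^\theta)_+.$$

Finally, $|G^\theta-G^{\theta'}|\le H\|\theta-\theta'\|$, so $\Theta_0$ gives the same infimum. □

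**Lemma 10.** *The function $\rho^\star$ is continuous at every $a>0$ other than $\alpha_c(F)$.*

*Proof.* It is nondecreasing and vanishes below $\alpha_c$. If $a>\alpha_c$, choose $\varphi_0$ with $v(\varphi_0)-aF\varphi_0=-\kappa<0$.

Let $0<h<\kappa/2$, and let $\varphi$ be feasible in (7) at level $a+h$. Put $s=2h/\kappa$ and $\psi=(1-s)\varphi+s\varphi_0$. Convexity of $v$ gives

$$v(\psi)-(a-h)F\psi\le2h(1-s)+s(h-\kappa)\le0.$$

Hence $\rho^\star(a-h)\ge(1-2h/\kappa)\,\rho^\star(a+h)$. Let $h\downarrow0$. □

### C.2 Proof of Theorem 6(a)

FDR control follows from Theorem 4. We prove the power statement in three steps.

*Step 1: scores approximate gains.* Consider the bet $(\theta,i)$, with $\lambda=i/K$, at an update with overlap $d$.

If $\lambda d\|\theta\|\le1/2$, its factor is $1+\lambda d\theta_k(y_k-p_k)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its score increment is at least

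$$\lambda\theta_k(y_k-p_k)-2\lambda^2d\|\theta\|^2.$$

Otherwise the increment is zero. The same lower bound still holds, because then $2\lambda^2d\|\theta\|^2>\lambda\|\theta\|$.

Summing these bounds and substituting in (3) gives, for every report $r$,

$$\frac{\overline{\mathsf V}_\tau(r)}K\le\frac1K\sum_j\big(r_j-G^\theta(x_j)\big)_++\frac{2\|\theta\|^2\,i\,\bar d}K+\frac1i\log\frac{i(i+1)}{\delta_K\pi_\theta}.\tag{C.1}$$

*Step 2: the corrections vanish.* Take

$$i=\Big\lceil\sqrt{K\log(1/\delta_K)/d_K}\,\Big\rceil.$$

Then $i\to\infty$, $id_K/K\to0$ and $\log(1/\delta_K)/i\to0$. For fixed $\theta$, the last two terms of (C.1) tend to zero.

Each base factor is at most $1/\varepsilon$, so $a_{j,s}\le\varepsilon^{-H}$ and $Q(\tau)\le\varepsilon^{-2H}d_K/K$. Using the same $i$ in (4) shows that $u(\tau)\to0$ uniformly.

*Step 3: a large certified report exists.* It suffices to treat $0<\rho<\rho^\star(\alpha)$. By Lemma 10, there is $\varphi$ with $F\varphi>\rho$ and $v(\varphi)<\alpha F\varphi$. Lemma 9 then supplies $\theta\in\Theta_0$ and $\kappa>0$ with

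$$F\varphi>\rho,\qquad F(\varphi-G^\theta)_+<\alpha F\varphi-2\kappa.$$

Both inequalities survive small $L^1(F)$ perturbations of $\varphi$. We may therefore take $\varphi$ continuous, with values in $[0,1]$.

Choose a report with $r_j\le\varphi(x_j)$ and $|r|\ge\sum_j\varphi(x_j)-2$. To do so, round down to rationals with total loss below one, then scale down to the nearest integer sum.

The functions $\varphi$ and $(\varphi-G^\theta)_+$ are bounded and continuous. Convergence of the empirical law and (C.1) imply that, with probability tending to one,

$$|r|\ge\rho K,\qquad\overline{\mathsf V}_\tau(r)\le\alpha|r|-\kappa K.\tag{C.2}$$

Once $2\delta_K+u(\tau)\le\kappa$, the last expression is at most $(\alpha-2\delta_K)(1-u(\tau))|r|$. Thus $r$ is reportable, and PACKBET returns at least $|r|$ slots. □

### C.3 Proof of Theorem 6(b)

Independent records with arbitrary laws define a stream of solo updates as follows. Process the slots in order, allotting $H$ events to each. Before each event, disclose whether the slot has another update and, if so, its feature and reference probability. Unused events have risk set $\{\varnothing\}$. By independence, a slot whose record has a null law satisfies (1). The output $R$ is a function of the records and an independent seed.

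Let the records be i.i.d. from $F$, and fix $g\in\mathcal G(F)$. Given the records and the seed, draw independent labels $s_j\sim\mathrm{Ber}(g(x_j))$.

Conditional on all the labels, the records remain independent. Those with $s_j=1$ have the null law $g\,dF/Fg$. Apply the FDR guarantee conditionally on the labels, and then average:

$$\mathbb E\,\frac{\sum_{j\in R}g(x_j)}{|R|\vee1}=\mathbb E\,\frac{\sum_{j\in R}s_j}{|R|\vee1}\le\alpha.\tag{C.3}$$

Let $\gamma=\mathbb P(|R|\ge\rho K)$, and assume $\gamma>0$. Define

$$T_j=\frac{\rho K}{|R|\vee1}\mathbf 1\{j\in R,\ |R|\ge\rho K\}\in[0,1],\qquad
\varphi(x)=\frac1K\sum_j\mathbb E[T_j\mid x_j=x].$$

Then $0\le\varphi\le1$ and $F\varphi=\rho\gamma$. By (C.3), $F(\varphi g)\le\rho\alpha$. Since $\varphi$ does not depend on $g$, we obtain $v(\varphi)\le(\alpha/\gamma)F\varphi$. Consequently, for every $K$,

$$\gamma\rho\le\rho^\star(\alpha/\gamma).$$

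By Lemma 10 and $\rho>\rho^\star(\alpha)$, this fails on an interval $\gamma\in(\gamma_0,1]$ that depends only on $F,\alpha,\rho$. □

### C.4 Proof of Corollary 7

Let $R_m$ be the set released from block $m$, and let $r$ be its report. By Corollary 3, $\mathsf V(r)\le\overline{\mathsf V}_{\tau_m}(r)$ except with probability $\delta_m$.

Conditional on the information before the coins are drawn, the variables

$$(N_j-\alpha)(\mathbf 1\{j\in R_m\}-r_j),\qquad j\in J_m,$$

are independent and centered, with ranges of length at most one. By Hoeffding's inequality, their sum exceeds $e_m$ with probability at most $\exp(-2e_m^2/m)=\delta_m$.

Outside these two events, (8) gives $\mathsf V(R_m)\le\alpha|R_m|$. This also holds when $r=0$. Since $\sum_m2\delta_m=\delta$, it holds for all blocks with probability at least $1-\delta$. Summing over the disjoint blocks released by any given time proves the first claim.

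For the second, $e_m=o(m)$, so (C.2) supplies a report satisfying (8). By Chebyshev's inequality, the coins change the size of the selected report by $o_{\mathbb P}(m)$. Hence

$$\mathbb E\big(\rho^\star(\alpha)-|R_m|/m\big)_+\to0.$$

Average over blocks with weights proportional to $m$. Only $O(\sqrt n)$ of the first $n$ slots lie in an incomplete block, so Markov's inequality finishes the proof. □

## D PROOFS OF THE OBSTRUCTIONS

All streams in this appendix are subset streams with active reference probabilities $1/2$.

### D.1 Proof of Theorem 6(c)

Put $\mu_1=(1-\alpha)/(1+\alpha)$ and $\mu_0=1-\mu_1$. Choose $s>0$ with $4s<\min(\mu_0,\mu_1)$ and $16s^2<c$.

Let $\lfloor\mu_1K\rfloor$ slots always hit. The others have independent fair outcomes, except that a fixed group of $\lfloor4sK\rfloor$ of them shares one event as its second update. All other updates are solo. Thus $\bar d\le2+16s^2K\le cK$ for large $K$.

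Let $P_+$ and $P_-$ be the streams in which the shared outcome is surely a hit and surely a miss. Let $P=(P_++P_-)/2$ be the stream in which it is a fresh fair coin. Under $P$, only the first $\lfloor\mu_1K\rfloor$ slots are nonnull.

Under $P_\pm$, the empirical law converges to a law $F_\pm$ with

$$F_\pm(11)=\mu_1+\frac{\mu_0}4\pm s,\qquad F_\pm(10)=\frac{\mu_0}4\mp s,\qquad F_\pm(y_1=0)=\frac{\mu_0}2.$$

A multiple $\nu$ of a null law satisfies $\nu(11)\le\nu(10)$ and $\nu(11)+\nu(10)\le\nu(y_1=0)$. Therefore

$$v_{F_\pm}(\mathbf 1_{11})\le\min\{F_\pm(10),\ \mu_0/4\}=F_\pm(11)-T_\pm,$$

where $T_+=\mu_1+2s$ and $T_-=\mu_1-s$.

At $s=0$, we have $F_\pm(11)=(1-\alpha/2)/(1+\alpha)$ and $T_\pm/(1-\alpha)=1/(1+\alpha)$. Decreasing $s$ if necessary, we may assume

$$F_\pm(11)<\frac{T_\pm}{1-\alpha}<1.$$

The first inequality shows that $\alpha>\alpha_c(F_\pm)$.

For each sign, choose $\varphi\ge\mathbf 1_{11}$ with $F_\pm\varphi=T_\pm/(1-\alpha)$. Then

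$$v_{F_\pm}(\varphi)\le v_{F_\pm}(\mathbf 1_{11})+F_\pm\varphi-F_\pm(11)\le F_\pm\varphi-T_\pm=\alpha F_\pm\varphi.$$

Thus $\rho^\star(F_\pm,\alpha)\ge T_\pm/(1-\alpha)$.

Suppose that a procedure attains both rates. Under $P$, a nonempty output has false discovery proportion at least $1-\mu_1K/|R|$. With $x=s/\mu_1\in(0,1/4)$,

$$\liminf_K\mathrm{FDR}_P\ge1-\frac{1-\alpha}2\Big(\frac1{1+2x}+\frac1{1-x}\Big).$$

The bracket equals $(2+x)/(1+x-2x^2)$, which is below two for $0<x<1/4$. The limit inferior therefore exceeds $\alpha$, a contradiction. □

### D.2 Proof of Proposition 5

Make all outcomes fair, so that every slot is null. Let $T=KH$ and $W=\sum_jE_j(T)$. Then $\mathbb EW=K$ and $0<W<K/\alpha$. Fix $\gamma\in(0,1)$ and continue the stream in two phases. All new betting fractions are at most $1/2$.

*First phase.* While the largest wealth is below $(1-\gamma)W$, let $i,j$ be the two richest slots. Use the risk set $\{\{i\},\{j\}\}$ with equal probabilities. Choose the bets so that both wealths move by $\frac12\min(E_i,E_j)$.

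The moves have opposite signs, so total wealth remains $W$. The wealth vector is a bounded martingale and converges almost surely. If this phase lasted forever, the second largest wealth would tend to zero and the largest to $W$. The phase therefore ends almost surely.

*Second phase.* Put $h=(1+\gamma)K/\alpha$. Give the richest slot fair solo updates that move its wealth $E$ by $\frac12\min(E,h-E)$. This bounded martingale converges to $0$ or $h$. It converges to $h$ with conditional probability at least $(1-\gamma)W/h$, and then it crosses $K/\alpha$ in finite time. Hence

$$\mathbb P(\mathcal U(t)\ne\varnothing\text{ for some }t\mid\mathcal F_T)\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{\alpha W}K.$$

Let $G$ be the event that the procedure reports something at $T$, with its randomness up to $T$ included in $\mathcal F_T$. The joint law of $(\mathbf 1_G,W)$ does not depend on the continuation. Stop at $T$ on $G$, and at $T+n$ otherwise.

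Under the global null, FDR is the probability of a nonempty report. Letting $n\to\infty$ and then $\gamma\to0$ gives

$$\alpha\ge\mathbb E\Big[\mathbf 1_G+\mathbf 1_{G^c}\frac{\alpha W}K\Big]=\alpha+\mathbb E\Big[\mathbf 1_G\Big(1-\frac{\alpha W}K\Big)\Big].$$

Thus $\mathbb P(G)=0$. Every outcome sequence up to $T$ has positive probability, which proves the claim. □

### D.3 Proof of Proposition 8

For the given records, let $v_k$ be the set of slots whose $k$th outcome is a hit. Use $H$ events, each with the uniform reference law on all subsets of $[K]$. Every slot is then active with reference probability $1/2$.

At event $k$, let an independent fair coin choose between the destinations $v_k$ and $\varnothing$. Every conditional hit probability is at most $1/2$, so all slots are null. The given records occur with probability at least $2^{-H}$.

If the rule makes a discovery on this input with probability $\gamma$, its FDR on this stream is at least $2^{-H}\gamma$. Hence $\gamma\le2^H\alpha$. □
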